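\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\Large\bf The exact threshold for almost periodic solutions of\\[1mm]
Cohen--Grossberg networks with prescribed Lipschitz bounds}
\end{center}
\begin{center}
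Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the delayed network $x_i'=a_i(x_i)[-b_i(x_i)+f_i(t,x_t)]$, where $a_i$ is continuous and lies between two positive constants, $b_i$ is $C^1$ with $\inf b_i'>0$, and $f$ ranges over the functionals with a given matrix $L$ of Lipschitz bounds. If $\diag(\inf b_i')-L$ is a non-singular M-matrix, every periodic $f$ gives a periodic solution, whatever the amplification functions $a_i$ are. Under this condition we prove that every almost periodic $f$ gives an almost periodic solution if and only if the spectral radius of $\diag\big(\sup a_i/\inf(a_ib_i')\big)L$ is at most one. Above this threshold we construct a periodic network with time-varying delays, and a family of two-frequency inputs, such that a periodic solution exists when the frequency ratio is rational, while for every irrational ratio no solution is almost periodic, pseudo almost automorphic or Besicovitch almost periodic. The network is smooth if the $a_i$ and $b_i$ are. For linear $b_i$ and any non-nilpotent $L$, the same failure is produced by suitable time-periodic amplification functions that are uniformly as close to $1$ as we wish.
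\end{abstract}

\noindent{\it\textbf{Mathematics Subject Classification 2020}}: 34K14, 34K13, 43A60, 37C55, 92B20.

\section{Introduction}

A neural network in a changing environment is described by a nonautonomous differential equation, usually with delays that represent transmission times. One of the first things to decide about such a model is whether it can follow its stimulus. A periodic input should admit a periodic response, and a superposition of periodic inputs should admit an almost periodic one.

In the model of Cohen and Grossberg \cite{CG}, the rate of change of each neuron is multiplied by a function of its state. A general delayed version is
\begin{equation}\label{model}
x_i'(t)=a_i(x_i(t))\big[-b_i(x_i(t))+f_i(t,x_t)\big],\qquad i=1,\dots,n.
\end{equation}
Here $a_i$ is the amplification function, $b_i$ is the self-signal function, and $f_i$ collects the delayed connections and the input. Suppose that $0<\un a_i\le a_i\le\ov a_i$, that $b_i$ has slope at least $\beta_i>0$, and that $f_i$ has Lipschitz constant $L_{ij}$ with respect to the history of neuron $j$.

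Elmwafy, Oliveira and Silva \cite{EOS} studied \eqref{model}, allowing $a_i$ and $b_i$ to depend on time as well. For periodic data and Lipschitz $b_i$, they obtained a periodic solution by degree theory as soon as $\diag(\beta_i)-L$ is a non-singular M-matrix \cite[Theorems 4.2 and 5.2]{EOS}. The amplification does not appear in this condition. It does appear in their stability criterion, which for \eqref{model} asks that
\begin{equation}\label{Mmatrix}
\mathcal M=\diag(\un a_i\beta_i)-[\,\ov a_iL_{ij}\,]
\end{equation}
be a non-singular M-matrix; see also \cite{Ol,EOS2}.

Sufficient conditions for almost periodic or pseudo almost automorphic solutions are given in many papers, for instance \cite{XC,Zhu,AJM}. The condition of Zhu, Zhu, Sun and Zhou \cite{Zhu} is of the type \eqref{Mmatrix}. It is observed in \cite[Remark 5.12]{EOS} that the criterion found there improves on \cite{Zhu} for periodic data, but does not cover the other data treated in \cite{Zhu}. This suggests a question. Is the amplification present in the almost periodic criteria only because they are proved by contraction, or does it really decide whether an almost periodic solution exists?

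We show that it does decide this, and we find the exact threshold. For continuous $a_i$ and $C^1$ functions $b_i$, put
\[
\Gamma=\diag\Big(\frac{\sup a_i}{\inf(a_ib_i')}\Big).
\]
Assume the periodic criterion above. Then all almost periodic networks with the bounds $L$ have almost periodic solutions if and only if the spectral radius of $\Gamma L$ is at most $1$ (Theorem \ref{equiv}). For linear $b_i$ this says that $\mathcal M$ is an M-matrix, possibly singular.

Sufficiency with strict inequality is a standard contraction argument. The new points are the case of equality and, above all, necessity. Beyond the threshold we construct one periodic network, within the high-order model of \cite{EOS}, and a family of two-frequency inputs. Every rational frequency ratio gives a periodic solution. For every irrational ratio, a fixed function of two samples of any solution has the correlations of white noise (Theorem \ref{main}). This excludes almost periodicity even in the mean. If the $b_i$ are linear and the amplification is allowed to depend on time, as in \cite{EOS}, the threshold collapses to zero (Theorem \ref{timedep}).

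It has been known since Opial \cite{Op} and Fink and Frederickson \cite{FF} that boundedness of solutions does not yield almost periodic solutions. Ortega \cite{Or} showed that degree theory does not apply to almost periodic problems, and Ochs and Oseledets \cite{OO} showed that fixed point theorems fail for random dynamical systems. These works do not locate a threshold within a class of networks, and we know of no earlier necessary condition for \eqref{model}. Our construction uses two ideas from elsewhere. One is the simulation of a map by a clocked differential equation \cite{Br}. The other is the growth of quadratic Weyl sums, viewed as a cocycle of plane isometries \cite{Fa,AFU,CNP}.

Section 2 fixes the notation and hypotheses. Section 3 treats existence and Section 4 treats nonexistence. Section 5 gives the resulting criteria and extends the construction to other models, and Section 6 contains an example.

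\section{Preliminaries and model description}

We write $|\cdot|$ for the maximum norm of $\R^n$, $\|\cdot\|$ for supremum norms, $\rho$ for the spectral radius, $\T=\R/\Z$ and $\ee(\theta)=e^{2\pi\ii\theta}$. Smooth means $C^\infty$. The space of bounded continuous functions $(-\infty,0]\to\R^n$ is $BC$, and $x_t(s)=x(t+s)$.

Almost periodicity is meant in the sense of Bohr. A continuous function $y$ on $\R$ or $\Z$ is \emph{almost automorphic} if every sequence has a subsequence $(s_m)$ such that $y(t+s_m)\to\tilde y(t)$ and $\tilde y(t-s_m)\to y(t)$ pointwise, for some $\tilde y$. Put $\|y\|_B=\limsup_{t\to\infty}\frac1{2t}\int_{-t}^t|y|$. A function is \emph{pseudo almost automorphic} if it is an almost automorphic function plus a bounded continuous $y$ with $\|y\|_B=0$. It is \emph{Besicovitch almost periodic} if it is a $\|\cdot\|_B$-limit of trigonometric polynomials. For bounded functions on a half-line $[t_0,\infty)$ we set
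\[
d(x,y)=\liminf_{t\to\infty}\frac1t\int_{t_0}^t|x(s)-y(s)|\,ds .
\]

We use one consequence of Veech's structure theorem \cite{Ve}:
\begin{itemize}
\item[(V)] An almost automorphic sequence $(A_k)$ is continuous in the Bohr topology. That is, given $k_0$ and $\varepsilon>0$, there are $\vartheta_1,\dots,\vartheta_m\in\R$ and $\delta>0$ such that $|A_k-A_{k_0}|<\varepsilon$ whenever $\max_l|\ee((k-k_0)\vartheta_l)-1|<\delta$.
\end{itemize}

Fix a non-negative $n\times n$ matrix $L$. The hypotheses on \eqref{model} are the following.
\begin{enumerate}[(H1)]
\item Each $a_i$ is continuous, $\un a_i:=\inf a_i>0$ and $\ov a_i:=\sup a_i<\infty$.
\item Each $b_i$ is of class $C^1$ and $\beta_i:=\inf b_i'>0$.
\item $\rho(B^{-1}L)<1$, where $B=\diag(\beta_i)$. Equivalently, $B-L$ is a non-singular M-matrix.
\end{enumerate}
Define
\[
\lambda_i=\inf_{u\in\R}a_i(u)b_i'(u),\qquad \gamma_i=\frac{\ov a_i}{\lambda_i},\qquad\Gamma=\diag(\gamma_i).
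\]
Then $1/\beta_i\le\gamma_i\le\ov a_i/(\un a_i\beta_i)$.

\begin{definition}
The class $\mathcal F(L)$ consists of the maps $f:\R\times BC\to\R^n$ such that
\[
|f_i(t,\varphi)-f_i(t,\psi)|\le\sum_{j=1}^nL_{ij}\|\varphi_j-\psi_j\|\qquad\text{for all }i,t,\varphi,\psi .
\]
We call $f$ almost periodic (respectively $\omega$-periodic) if $t\mapsto f(t,y_t)$ is almost periodic (respectively continuous and $\omega$-periodic) for every function $y:\R\to\R^n$ of the same kind.
\end{definition}

This allows discrete and infinite distributed delays. Our counterexamples have the following form, a special case of the high-order model \cite[(5.1)]{EOS}:
\begin{equation}\label{high}
f_i(t,x_t)=\sum_{j=1}^n\sum_{p=1}^Pc_p(t)\,h_{ijp}\big(x_j(t-\tau_p(t)),\,x_j(t-\tilde\tau_p(t))\big)+I_i(t).
\end{equation}
Let $\mu^{(1)}_{ijp}$ and $\mu^{(2)}_{ijp}$ be the Lipschitz constants of $h_{ijp}$ in its two arguments. Then $f\in\mathcal F(L)$ provided that
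\begin{equation}\label{bound}
\sum_{p=1}^P|c_p(t)|\big(\mu^{(1)}_{ijp}+\mu^{(2)}_{ijp}\big)\le L_{ij}\qquad\text{for all }t,i,j,
\end{equation}
and $f$ is almost periodic if its coefficients, delays and inputs are.

Finally we recall the usual change of variable for this model (see \cite{Ol,EOS}). Drop the index $i$ and consider
\begin{equation}\label{scalar}
x'=a(x)[-b(x)+w(t)].
\end{equation}
With $H(u)=\int_0^udv/a(v)$, the function $y=H(x)$ solves $y'=-b(H^{-1}(y))+w(t)$, whose right-hand side is $C^1$ in $y$. If $x,\tilde x$ are solutions with inputs $w,\tilde w$, then $v=H(x)-H(\tilde x)$ satisfies
\begin{equation}\label{diff}
v'=-c(t)v+w-\tilde w,\qquad x-\tilde x=\hat a(t)v .
\end{equation}
Here $\hat a(t)$ and $c(t)$ are the averages of $a\circ H^{-1}$ and $(ab')\circ H^{-1}$ over the segment joining $H(x(t))$ to $H(\tilde x(t))$. In particular $0<\hat a\le\ov a$ and $c\ge\max\{\lambda,\beta\hat a\}$.

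\section{Existence of an almost periodic solution}

The last assertion of the next lemma is what allows equality at the threshold.

\begin{lemma}\label{resp}
Assume (H1) and (H2), and drop the index $i$. For every bounded continuous $w$, equation \eqref{scalar} has exactly one solution $\mathcal Rw$ bounded on $\R$, and
\begin{equation}\label{Rest}
\|\mathcal Rw\|\le\frac{\|w\|+|b(0)|}{\beta},\qquad\|\mathcal Rw-\mathcal R\tilde w\|\le\gamma\|w-\tilde w\| .
\end{equation}
If $\gamma>1/\beta$, then for each $w_0>0$ there is $\gamma'<\gamma$ that can replace $\gamma$ in \eqref{Rest} whenever $\|w\|,\|\tilde w\|\le w_0$.
\end{lemma}

\begin{proof}
The interval $|x|\le(\|w\|+|b(0)|)/\beta$ is forward invariant. A limit of solutions that start at $0$ at times tending to $-\infty$ is therefore a solution with this bound. For two bounded solutions, \eqref{diff} gives $\|v\|\le\Delta/\lambda$, where $\Delta=\|w-\tilde w\|$. This proves uniqueness and \eqref{Rest}.

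Suppose that $\gamma>1/\beta$, that is, $\beta\ov a>\lambda$. Choose $\eta>0$ with $\lambda':=\beta(\ov a-2\eta)>\lambda$. If $\|w\|,\|\tilde w\|\le w_0$, both solutions and their derivatives are bounded in terms of $w_0$. Hence there is $t_*>0$, independent of $w$ and $\tilde w$, such that $\hat a$ varies by at most $\eta$ on intervals of length $t_*$.

If $\hat a(t)\le\ov a-\eta$, then $|x(t)-\tilde x(t)|\le(\ov a-\eta)\Delta/\lambda$. Otherwise $c\ge\lambda'$ on $[t-t_*,t]$, and so
\[
|x(t)-\tilde x(t)|\le\ov a\Big(\frac{e^{-\lambda't_*}}{\lambda}+\frac{1-e^{-\lambda't_*}}{\lambda'}\Big)\Delta .
\]
Both constants are smaller than $\gamma$.
\end{proof}

Part (a) below is essentially the existence theorem of \cite{EOS}. We include it because it follows from the same estimates.

\begin{theorem}\label{exist}
Assume (H1)--(H3) and let $f\in\mathcal F(L)$.
\begin{enumerate}[(a)]
\item If $f$ is $\omega$-periodic, then \eqref{model} has an $\omega$-periodic solution.
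\item If $f$ is almost periodic and $\rho(\Gamma L)\le1$, then \eqref{model} has exactly one solution bounded on $\R$, and it is almost periodic.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Phi(y)_i=\mathcal R_i\big(t\mapsto f_i(t,y_t)\big)$. The solutions bounded on $\R$ are the fixed points of $\Phi$. Let $m_i=|b_i(0)|+\sup_t|f_i(t,0)|$ and $r=(B-L)^{-1}m$, and recall that $(B-L)^{-1}\ge0$. By \eqref{Rest}, $\Phi$ preserves the bounds $\|y_i\|\le r_i$, and every bounded solution satisfies them.

Each $\mathcal R_i$ is Lipschitz and commutes with translations, so it preserves $\omega$-periodicity and almost periodicity. On the functions with $\|y_i\|\le r_i$, the values of $\Phi$ have uniformly bounded derivatives. Schauder's theorem gives (a).

For (b), take $\gamma_i'<\gamma_i$ from Lemma \ref{resp}, with $w_0>m_i+(Lr)_i$, when $\gamma_i>1/\beta_i$. Take $\gamma_i'=1/\beta_i$ otherwise, and let $\Gamma'=\diag(\gamma_i')$. Within the bounds $r$ we have
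\begin{equation}\label{contr}
\|\Phi(y)_i-\Phi(\tilde y)_i\|\le\sum_j(\Gamma'L)_{ij}\|y_j-\tilde y_j\| .
\end{equation}

We claim that $\rho(\Gamma'L)<1$. If not, some irreducible principal block of $\Gamma'L$ has spectral radius at least $1$. By (H3), the block contains an index with $\gamma_i'<\gamma_i$. The spectral radius of an irreducible non-negative matrix is strictly increasing in its entries, so $\rho(\Gamma L)>1$, a contradiction.

Thus there is a positive vector $\pi$ with $\Gamma'L\pi<\pi$, and $\Phi$ is a contraction for the norm $\max_i\|y_i\|/\pi_i$. It has an almost periodic fixed point, and by \eqref{contr} there is no other bounded solution.
\end{proof}

\section{Nonexistence of almost periodic solutions}

We first define a forced map of the plane all of whose orbits look like white noise. We then realize it in a discrete-time network, and finally in \eqref{model}.

Let $\mathbb D$ be the open unit disc. Fix a smooth function $\varrho:[0,1)\to[0,\infty)$ with $\varrho'>0$, such that $\varrho(r)=r$ near $0$ and $\varrho(r)=e^{1/(1-r)}$ near $1$. Then $\Xi(z)=\varrho(|z|)z/|z|$ is a diffeomorphism $\mathbb D\to\mathbb C$ that commutes with rotations. Fix a smooth $\kappa:\R\to[0,1]$ that equals $1$ exactly on $(-\infty,1]$ and vanishes on $[4,\infty)$. Define
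\[
\mathcal S(z)=\begin{cases}\Xi^{-1}(\Xi(z)+1),&|z|<1,\\ \kappa(|z|^2)\,z,&|z|\ge1.\end{cases}
\]
Put $s=1-|z|$ and $\zeta=z/|z|+E(s)$, where $E(s)=e^{-1/s}$ for $s>0$ and $E(s)=0$ for $s\le0$. On both sides of the unit circle, and close to it, we have
\begin{equation}\label{near}
\mathcal S(z)=\kappa(|z|^2)\Big(1-\frac{s}{1+s\log|\zeta|}\Big)\frac{\zeta}{|\zeta|}.
\end{equation}
Hence $\mathcal S$ is smooth. Also $|\mathcal S|\le2$, and $\mathcal S(z)=0$ for $|z|\ge2$. Given $\alpha,\theta\in\R$, we consider the recursion
\begin{equation}\label{zrec}
z_{l+1}=\ee(\theta_l)\,\mathcal S(z_l),\qquad\theta_l=\theta+l\alpha .
\end{equation}

The absence of invariant probabilities over $\mathbb D$, proved next, expresses the known growth of Weyl sums (compare \cite[Theorems 6 and 7]{AFU}). We give a short direct proof.

\begin{lemma}\label{noise}
Let $\alpha$ be irrational, let $(z_l)$ satisfy \eqref{zrec} for all large $l$, and put $Y_l=\re z_l$. Then
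\begin{equation}\label{white}
\lim_{N\to\infty}\frac1N\sum_{l\le N}Y_lY_{l+m}=\begin{cases}1/2,&m=0,\\0,&m\ge1.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be an invariant probability of $F(\theta,z)=(\theta+\alpha,\ee(\theta)\mathcal S(z))$ on $\T\times\{|z|\le2\}$. The function $(|z|-1)_+$ never increases under $F$, and it strictly decreases where it is positive. So $\mu$ is carried by $\{|z|\le1\}$. Both $\T\times\mathbb D$ and $\T\times\partial\mathbb D$ are invariant.

Suppose that $\mu(\T\times\mathbb D)>0$. Normalizing and applying $\Xi$, we obtain an invariant probability $\nu$ of
\[
(\theta,w)\mapsto(\theta+\alpha,\ee(\theta)(w+1))
\]
on $\T\times\mathbb C$. Its first marginal is Lebesgue measure. Let $E_j=\ee(j\theta+\binom j2\alpha)$ and $\Sigma_q(\theta)=\sum_{j=0}^{q-1}E_j$. The iterates satisfy $w_{j+1}/E_{j+1}=w_j/E_j+\ov{E_j}$, so $|\Sigma_q(\theta)|\le|w_0|+|w_q|$. By invariance,
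\begin{equation}\label{tight}
\mathrm{Leb}\{|\Sigma_q|^2>q/2\}\le2\nu\{|w|>\sqrt{q/8}\}\longrightarrow0\qquad(q\to\infty).
\end{equation}

Now let $q$ be the denominator of a convergent of $\alpha$, and let $\langle\cdot\rangle$ denote the distance to $\Z$. The points $m\alpha$, $0\le m<q$, are $1/(2q)$-separated in $\T$. Hence
\[
\sum_{m=1}^{q-1}\langle m\alpha\rangle^{-2}\le2\sum_{j\ge1}(2q/j)^2=4\pi^2q^2/3 .
\]
We have $\int|\Sigma_q|^2=q$ and, by Parseval's identity,
\[
\int_\T|\Sigma_q|^4=q^2+2\sum_{m=1}^{q-1}\Big|\sum_{j=0}^{q-1-m}\ee(jm\alpha)\Big|^2\le q^2+\frac12\sum_{m=1}^{q-1}\langle m\alpha\rangle^{-2}<8q^2 .
\]
The Paley--Zygmund inequality gives $\mathrm{Leb}\{|\Sigma_q|^2>q/2\}\ge1/32$, which contradicts \eqref{tight}.

So $\mu$ is carried by $\T\times\partial\mathbb D$. There $F$ is the skew shift $(\theta,z)\mapsto(\theta+\alpha,\ee(\theta)z)$, whose only invariant probability is Haar measure \cite{Fu}. Thus $F$ is uniquely ergodic, and the limit in \eqref{white} is the Haar integral of $\re z\cdot\re(E_mz)$. This integral equals $\frac12\int_\T\re E_m\,d\theta$.
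\end{proof}

\begin{lemma}\label{discrete}
Let $K$ be a non-negative $n\times n$ matrix with $\rho(K)>1$. After renumbering the indices, there are integers $M\ge2$ and $m_0\ge1$, bounded smooth functions $g^k_{ijm}:\R\to\R$ and vectors $U^k,V^k\in\R^n$, all $M$-periodic in $k$, with
\begin{equation}\label{gLip}
\sum_{m=1}^{m_0}\Lip g^k_{ijm}\le K_{ij},
\end{equation}
and with the following property. Let $\alpha,\theta\in\R$, and suppose that for all large $k$ and all $i$
\begin{equation}\label{srec}
s_i(k)=\sum_{j=1}^n\sum_{m=1}^{m_0}g^k_{ijm}(s_j(k-m))+U_i^k\cos2\pi\theta_{l(k)}+V_i^k\sin2\pi\theta_{l(k)},
\end{equation}
where $l(k)=\lfloor(k-1)/M\rfloor$. Then $s_1(lM)=\re z_l$ for a sequence $(z_l)$ that satisfies \eqref{zrec} for all large $l$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\mathcal S$ is built from sums and functions of one variable.} Let $\mathcal P$ be the smallest class of real functions on Euclidean space that contains the coordinates and is closed under sums and under $p\mapsto\phi\circ p$, for smooth $\phi:\R\to\R$. It is closed under products, since $4pq=(p+q)^2-(p-q)^2$.

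The class $\mathcal P$ contains bump functions, and hence finite partitions of unity on a compact set subordinate to any open cover. So a compactly supported function that agrees near each point with some member of $\mathcal P$ is itself in $\mathcal P$. This applies to both components of $\mathcal S$. Indeed, near the unit circle we use \eqref{near}. Elsewhere we use the fact that $\Xi$, $\Xi^{-1}$ and $z\mapsto\kappa(|z|^2)z$ all multiply their argument by a smooth function of its squared modulus.

\emph{Step 2: a scalar recursion.} Let $\sat$ be a bounded, smooth, non-decreasing, $1$-Lipschitz function equal to the identity on $[-2,2]$. Then $\mathcal S(\sat u+\ii\sat v)=\mathcal S(u+\ii v)$ for all real $u,v$. We define a sequence $r$ in blocks of length $Q$. Block $l$ begins with
\begin{align*}
r(lQ+1)&=\cos2\pi\theta_l,& r(lQ+2)&=\sin2\pi\theta_l,\\
r(lQ+3)&=\sat r(lQ),& r(lQ+4)&=\sat r(lQ-1).
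\end{align*}
Each further entry is a sum of smooth one-variable functions of earlier entries of the block. By Step 1, for a suitable $Q$ we can choose these functions so that the last two entries are the imaginary and real parts of
\[
\big(r(lQ+1)+\ii r(lQ+2)\big)\,\mathcal S\big(r(lQ+3)+\ii r(lQ+4)\big).
\]
Then $z_l=r(lQ)+\ii r(lQ-1)$ satisfies \eqref{zrec}.

The first four entries of a block lie in a fixed bounded set, so the functions used for the others can be taken compactly supported. The recursion now has the form
\begin{equation}\label{rrec}
r(k)=\sum_{m=1}^{Q+1}\phi^k_m(r(k-m))+e(k).
\end{equation}
The $\phi^k_m$ are bounded, smooth, Lipschitz and $Q$-periodic in $k$. The term $e(k)$ is $\cos2\pi\theta_l$ for $k=lQ+1$, is $\sin2\pi\theta_l$ for $k=lQ+2$, and is $0$ otherwise.

\emph{Step 3: lowering the Lipschitz constants.} Since $\rho(K)>1$, the traces of the powers of $K$ are unbounded. After renumbering, there is therefore $N$ with
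\[
G:=(K^N)_{11}>\max_k\sum_m\Lip\phi^k_m .
\]
We spread each step of \eqref{rrec} over $N$ steps, by setting
\begin{align*}
s_i((k-1)N+1)&=\frac{K_{i1}}{G}\Big[\sum_m\phi^k_m\big(s_1((k-m)N)\big)+e(k)\Big],\\
s_i((k-1)N+\nu)&=\sum_jK_{ij}\,R\sat\big(s_j((k-1)N+\nu-1)/R\big),\qquad\nu=2,\dots,N.
\end{align*}
This has the form \eqref{srec} with $M=QN$, and \eqref{gLip} holds. The bracket is bounded independently of $s$. So for a large fixed $R$ the saturation in the second line never acts, and $s((k-1)N+\nu)$ is the bracket times the first column of $K^\nu/G$. For $\nu=N$ this shows that $r(k)=s_1(kN)$ satisfies \eqref{rrec}.
\end{proof}

We turn to a single neuron. Let $T\ge6$ and $0<\eta<1$. Let $\chi:\R\to[0,1]$ be smooth and $T$-periodic, with $\chi=1$ on $[T/2+1,T-\eta]$ and $\supp\chi\cap[0,T]\subset(T/2,T)$. Consider
\begin{equation}\label{one}
x'=a(t,x)\big[-b(x)+J(t)+\sigma(t)\big],
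\end{equation}
where $a$ and $J$ are continuous and $T$-periodic in $t$. The dependence of $a$ on $t$ is needed only in Theorem \ref{timedep}. Let $\xi$ be a $T$-periodic solution for $\sigma=0$. Let $\Psi(u,s)$ be the value at time $T$ of the solution with $x(0)=u$ and $\sigma=s\chi$.

\begin{definition}
The neuron \eqref{one} \emph{has gain} $\hat\gamma>0$ if:
\begin{itemize}
\item[(A1)] there is $C$ such that $\limsup_{t\to\infty}|x-\xi|\le C\limsup_{t\to\infty}|\sigma|$ for every bounded continuous $\sigma$ and every solution $x$;
\item[(A2)] $\Psi$ is $C^1$ near $(\xi(0),0)$, and $\Psi_s>\hat\gamma(1+|\Psi_u|)$ at that point.
\end{itemize}
\end{definition}

Under (A2), the signal $s$ can be recovered exactly from the two end values. By the implicit function theorem, there are $\delta>0$ and a $C^1$ function $D$ such that
\begin{equation}\label{decode}
D(\Psi(u,s),u)=s\qquad\text{for }|u-\xi(0)|\le\delta,\ |s|\le\delta .
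\end{equation}
At $(\xi(0),\xi(0))$, the partial derivatives of $D$ are $1/\Psi_s$ and $-\Psi_u/\Psi_s$. Compose both arguments of $D$ with a smooth $1$-Lipschitz map that has a small range and is the identity near $\xi(0)$, and reduce $\delta$. We may then assume that $D$ is defined and bounded on $\R^2$, and that its two Lipschitz constants have sum at most $1/\hat\gamma$.

To obtain a large gain, we let the neuron accumulate the signal where $ab'$ is small, and then move it quickly to a point where $a$ is large.

\begin{lemma}\label{amp}
Let $a=a(u)$ and $b$ satisfy (H1) and (H2), and let $0<\hat\gamma<\gamma$. For all sufficiently small $\eta$ and large $T$, there is $J$ such that \eqref{one} has gain $\hat\gamma$, with $C=\gamma$ in (A1).
\end{lemma}

\begin{proof}
Choose $u^-,u^+$ with $a(u^+)>\hat\gamma c_0$, where $c_0=a(u^-)b'(u^-)$. Let $c_1$ be the maximum of $ab'$ between these two points. Take a smooth $T$-periodic function $\xi$ with values between them, equal to $u^-$ on $[\eta,T-\eta]$ and to $u^+$ near $T\Z$. With $J=\xi'/a(\xi)+b(\xi)$, it is a solution for $\sigma=0$, and (A1) follows from \eqref{diff}.

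In the variable $H(x)$, the variational equation along $\xi$ is $v'=-c(t)v+s\chi(t)$, with $c=(ab')\circ\xi$. At $(u^+,0)$ we therefore have $0<\Psi_u\le e^{-\lambda T}$ and
\[
\Psi_s=a(u^+)\int_0^T\chi(t)\,e^{-\int_t^Tc}\,dt\ \ge\ a(u^+)\,e^{-c_1\eta}\,\frac{1-e^{-c_0(T/2-2)}}{c_0}.
\]
As $\eta\to0$ and $T\to\infty$, the right-hand side tends to $a(u^+)/c_0>\hat\gamma$. This gives (A2).
\end{proof}

The inputs in our main theorem have the form
\begin{equation}\label{input}
I(t)=J(t)+U(t)\cos2\pi\big(\theta+\alpha\lfloor t/\omega\rfloor\big)+V(t)\sin2\pi\big(\theta+\alpha\lfloor t/\omega\rfloor\big).
\end{equation}
Here $J,U,V$ are $\omega$-periodic, and $U,V$ are smooth and vanish near $\omega\Z$. The function $U(t)\ee(\alpha\lfloor t/\omega\rfloor)$ is $\ee(\alpha t/\omega)$ times a smooth $\omega$-periodic function, and the same holds for $V$. So $I$ is quasi-periodic with frequencies $1/\omega$ and $\alpha/\omega$.

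\begin{theorem}\label{main}
Assume (H1), (H2) and $\rho(\Gamma L)>1$. There are $\omega>0$ and a network \eqref{model}, \eqref{high}, \eqref{input} satisfying \eqref{bound}, with bounded $C^1$ activations, smooth $\omega$-periodic coefficients and delays, and continuous $J$, with the following property. After renumbering the neurons, for every irrational $\alpha$, every $\theta$, and every solution $x$ on a right half-line:
\begin{enumerate}[(i)]
\item the sequence $Y_l=W\big(x_1(l\omega),x_1(l\omega-T)\big)$ satisfies \eqref{white};
\item $d(x_1,y)\ge c_*$ for every almost periodic function $y$;
\item $d(x_1,y)>0$ for every almost automorphic function $y$.
\end{enumerate}
The network, the functions $J,U,V$, the Lipschitz function $W$ and the constants $T,c_*>0$ do not depend on $\alpha$, $\theta$ or $x$. If the $a_i$ and $b_i$ are smooth, so are all the data. If (H3) holds, the network has a periodic solution for every rational $\alpha$.
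\end{theorem}

\begin{proof}
\emph{The network.} Choose $0<\hat\gamma_j<\gamma_j$ such that $K=L\diag(\hat\gamma_j)$ has $\rho(K)>1$. By Lemma \ref{amp}, there are common $T$ and $\chi$, and inputs $J_j$, for which neuron $j$ has gain $\hat\gamma_j$. Let $\xi_j$ and $D_j$ be the associated functions, and take $C$ and $\delta$ common to all neurons. Apply Lemma \ref{discrete} to $K$ and put $\omega=MT$.

Let $\epsilon>0$. Denote by $s_i(k)$ the right-hand side of \eqref{srec} after each $s_j(k-m)$ has been replaced by
\[
\epsilon^{-1}D_j\big(x_j((k-m)T),\,x_j((k-m-1)T)\big).
\]
We define
\begin{equation}\label{drive}
f_i(t,x_t)=J_i(t)+\epsilon\chi(t)s_i(k)\qquad\text{for }(k-1)T\le t\le kT .
\end{equation}

To see that this has the form \eqref{high}, let $\tau$ be smooth, positive and $T$-periodic, with $\tau(t)=t$ on $\supp\chi\cap[0,T]$. Index the terms by $p=(r,m)$, with $1\le r\le M$ and $1\le m\le m_0$. Let $c_p$ equal $\chi$ on the intervals $[(k-1)T,kT]$ with $k\equiv r\pmod M$, and $0$ elsewhere. Put
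\[
\tau_p=\tau+(m-1)T,\qquad\tilde\tau_p=\tau_p+T,\qquad h_{ijp}=\epsilon\,g^r_{ijm}\circ(\epsilon^{-1}D_j).
\]
The remaining terms of \eqref{drive} form an input \eqref{input}.

At any time, only one value of $r$ contributes. By \eqref{gLip}, the left-hand side of \eqref{bound} is therefore at most $K_{ij}/\hat\gamma_j=L_{ij}$. If the $a_j$ and $b_j$ are smooth, so are the $J_j$ and $D_j$. For rational $\alpha$ the network is periodic, so the last assertion of the theorem follows from Theorem \ref{exist}(a).

\emph{Proof of (i).} We have $|s_i(k)|\le C_0$, with $C_0$ independent of $\epsilon$, $\alpha$, $\theta$ and $x$. Fix $\epsilon$ with $\epsilon C_0(1+C)<\delta$. By (A1), every solution eventually satisfies $|x_j-\xi_j|\le\delta$ for all $j$. Then \eqref{decode} and \eqref{drive} give
\[
\epsilon^{-1}D_j\big(x_j(kT),x_j((k-1)T)\big)=s_j(k)\qquad\text{for all large }k .
\]
So $s$ satisfies \eqref{srec} for all large $k$. Put $W=\epsilon^{-1}D_1$. For large $l$, Lemma \ref{discrete} gives $Y_l=s_1(lM)=\re z_l$, and in particular $|Y_l|\le2$. Lemma \ref{noise} now proves (i).

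\emph{Proof of (ii).} By \eqref{white} and van der Corput's lemma, the sequence $Y_l\,\ee(l\vartheta)$ has mean zero for every real $\vartheta$. By uniform approximation,
\begin{equation}\label{orth}
\frac1N\sum_{l\le N}Y_lA_l\to0\qquad\text{for every almost periodic sequence }(A_l).
\end{equation}

Since eventually $|x_1-\xi_1|\le\delta$ and $f$ is bounded, eventually $|x_1'|\le\Lambda$, with $\Lambda$ independent of $\alpha$, $\theta$ and $x$. Let $C_W$ be a Lipschitz constant for $W$ in each argument, and fix $h\in(0,T)$ with $2C_W\Lambda h\le1/8$. For a bounded continuous function $y$, put
\[
y^h(t)=\frac1h\int_t^{t+h}y,\qquad A_l=W\big(y^h(l\omega),y^h(l\omega-T)\big).
\]
For large $t$ we have $|x_1(t)-y^h(t)|\le\Lambda h+h^{-1}\int_t^{t+h}|x_1-y|$. Hence, for large $l$,
\begin{equation}\label{close}
|Y_l-A_l|\le\frac18+\varepsilon_l,\qquad\varepsilon_l=\frac{C_W}{h}\Big(\int_{l\omega}^{l\omega+h}+\int_{l\omega-T}^{l\omega-T+h}\Big)|x_1-y| .
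\end{equation}
The intervals of integration are pairwise disjoint, so
\begin{equation}\label{eps}
\liminf_{N\to\infty}\frac1N\sum_{l\le N}\varepsilon_l\le\frac{C_W\omega}{h}\,d(x_1,y).
\end{equation}

If $y$ is almost periodic, so is $(A_l)$. By \eqref{white} and \eqref{orth}, the sequence $Y_l(Y_l-A_l)$ then has mean $1/2$. As $|Y_l|\le2$, it follows that
\[
\liminf_{N\to\infty}\frac1N\sum_{l\le N}|Y_l-A_l|\ge\frac14 .
\]
With \eqref{close} and \eqref{eps}, this gives (ii) for $c_*=h/(8C_W\omega)$.

\emph{Proof of (iii).} Let $y$ be almost automorphic. By dominated convergence so is $y^h$, and hence so is $(A_l)$. Suppose that $d(x_1,y)=0$. By \eqref{eps}, the averages of the bounded sequence $(\varepsilon_l)$ tend to $0$ along some sequence $N_j\to\infty$.

If $|A_l|\le1/2$ for all $l$, then \eqref{close} bounds the mean of $Y_l^2$ by $25/64$, contrary to \eqref{white}. So $|A_{l_0}|>1/2$ for some $l_0$. Say $A_{l_0}>1/2$, the other sign being symmetric. By (V), there is a non-negative almost periodic sequence $(\psi_l)$ with $\psi_{l_0}>0$, such that $A_l>1/2$ whenever $\psi_l>0$. Its mean is positive.

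By \eqref{close}, $\psi_lY_l\ge\psi_l(3/8-\varepsilon_l)$ for large $l$. So the averages of $\psi_lY_l$ along $N_j$ have a positive lower limit, which contradicts \eqref{orth}.
\end{proof}

\begin{remark}
For irrational $\alpha$, the hull of the system consists of its time translates with all phases $\theta$. So no system in the hull has an almost automorphic solution, although all solutions are ultimately bounded. This cannot happen in scalar ordinary differential equations such as those of \cite{Op,FF}. There a bounded solution yields almost automorphic solutions for a residual part of the hull \cite{SY}.
\end{remark}

\section{Applications to Cohen--Grossberg neural network models}

Together, the two previous sections give the exact criterion.

\begin{theorem}\label{equiv}
Assume (H1)--(H3). The following are equivalent.
\begin{enumerate}[(a)]
\item $\rho(\Gamma L)\le1$.
\item For every almost periodic $f\in\mathcal F(L)$, system \eqref{model} has a unique solution bounded on $\R$, and it is almost periodic.
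\item For every almost periodic $f\in\mathcal F(L)$, system \eqref{model} has an almost periodic solution.
\item For every almost periodic $f\in\mathcal F(L)$, system \eqref{model} has a solution that is pseudo almost automorphic or Besicovitch almost periodic.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{exist}(b) shows that (a) implies (b), and clearly (b) implies (c) and (c) implies (d). If (a) fails, take the network of Theorem \ref{main} with irrational $\alpha$. Since $d(x_1,y)\le2\|x_1-y\|_B$, part (ii) excludes Besicovitch almost periodic solutions and part (iii) excludes pseudo almost automorphic ones.
\end{proof}

Thus, under (H1)--(H3), almost periodic solutions can exist throughout the class only if they are also unique. For linear self-signal functions we can settle both the periodic and the almost periodic problem without assuming (H3).

\begin{corollary}\label{linear}
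Assume (H1) and $b_i(u)=\beta_iu$, with $\beta_i>0$.
\begin{enumerate}[(a)]
\item System \eqref{model} has a periodic solution for every periodic $f\in\mathcal F(L)$ if and only if $B-L$ is a non-singular M-matrix.
\item It has an almost periodic solution for every almost periodic $f\in\mathcal F(L)$ if and only if, in addition, the matrix $\mathcal M$ in \eqref{Mmatrix} is an M-matrix, possibly singular.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\mathcal M=\diag(\un a_i\beta_i)(\mathrm{Id}-\Gamma L)$, which is an M-matrix exactly when $\rho(\Gamma L)\le1$. By Theorems \ref{exist} and \ref{equiv}, it remains to show that (H3) is necessary.

If (H3) fails, choose $s\in(0,1]$ with $\rho(sLB^{-1})=1$, and a non-zero vector $\pi\ge0$ with $s\pi^\top L=\pi^\top B$. Take $f(t,\varphi)=sL\varphi(0)+(1,\dots,1)^\top$. Every solution satisfies $\frac d{dt}\sum_i\pi_iH_i(x_i)=\sum_i\pi_i>0$, so none is bounded.
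\end{proof}

The network of Theorem \ref{main} has activations of two variables and time-varying delays. Each of these features can be removed separately.

\begin{corollary}\label{variants}
Assume (H1), (H2) and $\rho(\Gamma L)>1$.
\begin{enumerate}[(a)]
\item If $L_{ii}>0$ for all $i$, then Theorem \ref{main} holds with a low-order network, that is, with every $h_{ijp}$ depending on its first argument only.
\item Conclusions (i)--(iii) of Theorem \ref{main} also hold for some $f\in\mathcal F(L)$ of the form
\[
f(t,x_t)=F(t,x(t-r_1),\dots,x(t-r_P))+I(t),
\]
with constant delays $r_p$, with $F$ continuous and $\omega$-periodic in $t$, and with $I$ as in \eqref{input}.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We use the first half of each interval $[(k-1)T,kT]$ to reset the neuron. Drop the index $i$. Let $\hat\chi:\R\to[0,1]$ be the $T$-periodic extension of a fixed non-zero bump function, translated into $(T/2-1,T/2)$. Let $\hat\Psi(u,s)$ be the value at $T/2$ of the solution of \eqref{one} with $x(0)=u$ and $\sigma=s\hat\chi$. The computation in Lemma \ref{amp} gives, at $(u^+,0)$,
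\[
\hat\Psi=u^-,\qquad|\hat\Psi_u|\le\frac{\ov a}{\un a}\,e^{-\lambda T/2},\qquad\hat\Psi_s\ge a(u^-)e^{-c_0}\int_0^T\hat\chi .
\]
So for large $T$ there is a bounded $C^1$ function $R$ with $R(u^+)=0$ and $\Lip R\le\min\{L_{ii},1/(2\gamma)\}$, such that $\hat\Psi(u,R(u))=u^-$ for $u$ near $u^+$.

Add the term $\hat\chi(t)R(x((k-1)T))$ to \eqref{drive}, choosing $\tau(t)=t$ on $\supp\hat\chi\cap[0,T]$ as well. The supports of $\chi$ and $\hat\chi$ are disjoint, so \eqref{bound} is preserved. By (A1) with $C=\gamma$,
\[
\limsup|x-\xi|\le\max\big\{\tfrac12\limsup|x-\xi|,\ \gamma\epsilon C_0\big\}.
\]
The left-hand side is finite, and hence at most $\gamma\epsilon C_0$. For small $\epsilon$ and large $k$ it follows that $x((k-\frac12)T)=u^-$, and therefore $x(kT)=\Psi(u^+,\epsilon s(k))$. We can thus take for $D$ the local inverse of $\Psi(u^+,\cdot)$, extended as before. It is a function of one variable with Lipschitz constant at most $1/\hat\gamma$. The rest of the proof is unchanged.

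(b) Carry out the construction with $L/(1+\eta')$ in place of $L$, where $\eta'>0$ is so small that $\rho(\Gamma L)>1+\eta'$. Near the times $kT$, neuron $j$ follows the autonomous equation
\[
x'=a_j(x)[b_j(u_j^+)-b_j(x)].
\]
Compose its time-$\sigma$ map with a smooth $1$-Lipschitz map that has a small range and is the identity near $u_j^+$. For $|\sigma|\le\sigma_0$ with $\sigma_0$ small, this gives maps $E_j^\sigma$ with Lipschitz constant at most $1+\eta'$. They satisfy $x_j(kT)=E_j^{-\sigma}(x_j(kT+\sigma))$ whenever $x_j(kT+\sigma)$ is close to $u_j^+$.

Take a finite smooth partition of unity $(\psi_\nu)$ on $\supp\chi\cap[0,T]$, with $\psi_\nu$ supported within distance $\sigma_0$ of a point $t_\nu\in(0,T)$. In \eqref{drive}, write $t'=t-(k-1)T$ and replace each sample $x_j((k-m)T)$ by
\[
\sum_\nu\psi_\nu(t')\,E_j^{t_\nu-t'}\big(x_j(t-t_\nu-(m-1)T)\big).
\]
The new $f$ has constant delays and belongs to $\mathcal F(L)$, and $|f_i-J_i|\le\epsilon C_0$ still holds. For small $\epsilon$, (A1) shows that along every solution the new expression eventually equals the sample it replaces. The proof of Theorem \ref{main} then applies.
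\end{proof}

The periodic existence theorem of \cite{EOS} allows amplification functions $a_i(t,u)$ that are only required to be continuous, periodic in $t$, and bounded between positive constants. In that generality no smallness condition on a non-nilpotent $L$ can give almost periodic solutions.

\begin{theorem}\label{timedep}
Let $b_i(u)=\beta_iu$ with $\beta_i>0$, let $\rho(L)>0$, and let $0<\delta_0\le1/2$. There are $\omega>0$ and a smooth function $a(t,u)$, $\omega$-periodic in $t$ and with $|a-1|\le\delta_0$, such that conclusions (i)--(iii) of Theorem \ref{main} hold for a smooth network
\[
x_i'(t)=a(t,x_i(t))\big[-\beta_ix_i(t)+f_i(t,x_t)\big].
\]
Here $f$ is of the form \eqref{high}, \eqref{input}, satisfies \eqref{bound}, and has $\omega$-periodic coefficients and delays.
\end{theorem}

\begin{proof}
The proof of (i)--(iii) used only that the neurons have gains $\hat\gamma_j$ with $\rho(L\diag(\hat\gamma_j))>1$. It is therefore enough to produce arbitrarily large gains.

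Fix a non-zero smooth function $\xi_0$ supported in $(-1,0)$, with $|\xi_0'|\le1$, and put $m_1=\int(\xi_0')^2$. Let $\xi$ be its $T$-periodic extension. For $\Omega>0$ define
\[
a(t,u)=1+\delta_0\,\xi'(t)\sin\big(\Omega(u-\xi(t))\big),\qquad J_i=\xi'+\beta_i\xi .
\]
For a solution $x$ of \eqref{one}, the difference $v=x-\xi$ satisfies
\[
v'=a(t,x)[-\beta_iv+\sigma]+\delta_0(\xi')^2\sin\Omega v .
\]
Hence $|v|'\le(-\beta_i/2+\delta_0\Omega(\xi')^2)|v|+2|\sigma|$ almost everywhere. So (A1) holds when $\beta_iT/2>\delta_0\Omega m_1$.

The variational equation is $v'=(-\beta_i+\delta_0\Omega(\xi')^2)v+s\chi$. For such $T$ it gives $0<\Psi_u\le1$. Since $\chi=1$ on $[T-2,T-1]$, it also gives $\Psi_s\ge\exp(\delta_0\Omega m_1-2\beta_i)$. Taking first $\Omega$ and then $T$ large, we obtain (A2) with any prescribed gain.
\end{proof}

If (H3) holds, this network too has a periodic solution for every rational $\alpha$, by \cite[Theorem 5.2]{EOS}.

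\begin{remark}
Our necessity statements concern the class $\mathcal F(L)$. The bound \eqref{bound} is imposed at each time, as in \cite[Theorem 5.2]{EOS}, and the activations are constructed for the purpose. We make no claim about networks with a prescribed activation such as $\tanh$. Nor do we claim necessity for the smaller class in which the suprema of the $|c_p|$ are taken separately, or that the failure is generic.
\end{remark}

\section{Example}

Take the amplification functions of \cite[Section 6]{EOS}, and let each of two neurons act only on the other:
\begin{align*}
x_1'(t)&=\frac{7+\sin x_1(t)}{48}\,\big[-8x_1(t)+f_1(t,x_t)\big],\\
x_2'(t)&=\big(2+\cos x_2(t)\big)\big[-b_2(x_2(t))+f_2(t,x_t)\big],
\end{align*}
with $L_{12}=\ell_1$, $L_{21}=\ell_2$ and $L_{11}=L_{22}=0$.

For $b_2(u)=u$ we have $\gamma_1=1/6$ and $\gamma_2=3$. Hence $\rho(B^{-1}L)^2=\ell_1\ell_2/8$ and $\rho(\Gamma L)^2=\ell_1\ell_2/2$. By Corollary \ref{linear}, all periodic networks in the class have periodic solutions exactly when $\ell_1\ell_2<8$. All almost periodic networks have almost periodic solutions exactly when $\ell_1\ell_2\le2$. For $2<\ell_1\ell_2<8$, Theorem \ref{main} gives a smooth network that has a periodic solution for every rational $\alpha$, and no almost periodic solution for any irrational $\alpha$.

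Now take $b_2(u)=\int_0^u3\,(2+\cos v)^{-1}dv$. We still have $\beta_2=1$, so the criterion that \eqref{Mmatrix} be a non-singular M-matrix still requires $\ell_1\ell_2<2$. However, $a_2b_2'\equiv3$, and therefore $\gamma_2=1$. By Theorems \ref{exist} and \ref{main}, the exact condition for almost periodic solutions is now $\ell_1\ell_2\le6$.

\end{document}
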